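# A study of solution quality for randomly anchored progressive hedging in stochastic integer programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive hedging (PH) often returns very good solutions of stochastic mixed-integer programming (SMIP) problems, although little is known about how good they must be. We study PH with one addition. At regular intervals, a further proximal term is placed on the first-stage integer variables, centred at a Gaussian perturbation of their recent average and with twice the previous weight. For bounded two-stage problems with relatively complete recourse and exactly solved subproblems, the scenarios almost surely reach permanent agreement on these variables.

Our main result bounds the cost of the agreed assignment, with the remaining variables optimised. Let $\gamma>0$ bound the Lagrangian duality gap, for multipliers of norm at most $B$, uniformly over linear and proximal terms in the $q$ first-stage integer variables. Let $D\ge1$ bound the first-stage diameter. With parameters chosen from $\gamma$, $B$ and $D$, the assignment is identified after $O(\log 2qD)$ penalty increases, each taking $O(1+B^2D^2/\gamma^2)$ PH iterations, except on an event of small constant probability. Its expected error off that event is $O(\gamma\log 2qD)$ times one plus the logarithm of a weighted count of near-optimal assignments. For binary variables, and up to logarithmic factors, this is at most $q\gamma$. It is at most $\gamma+q\phi\gamma^2$ on average when their costs are independent with densities bounded by $\phi$. An oracle lower bound shows that, up to logarithmic factors, neither $q\gamma$ nor (for $\phi\gamma\le1/2$) $q\phi\gamma^2$ can be improved with polynomially many single-scenario subproblems of the usual kind.

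**Keywords** Stochastic mixed-integer programming · Progressive hedging · Duality gap · Feasibility pump · Stochastic localisation

**Mathematics Subject Classification** 90C15 · 90C11 · 68W20

## 1 Introduction

A two-stage stochastic mixed-integer programming (SMIP) model consists of one mixed-integer program for each scenario, linked by the requirement that all scenarios take the same first-stage decision [1]. Relaxing this requirement leaves subproblems of manageable size. The progressive hedging (PH) algorithm [2] coordinates them through multipliers and a proximal term, and it converges when the problem is convex. With integer variables it is used as a heuristic, usually with devices such as variable fixing that force agreement [3, 4]. The solutions obtained are often close to optimal. Our objective is to prove a guarantee of this kind.

The dual side of scenario decomposition is comparatively well understood. Lagrangian relaxation of non-anticipativity gives strong lower bounds [5], the PH multipliers provide such bounds [6], and a Frank–Wolfe variant of PH converges to the best of them [7]. Global optimality can be reached by adding branching, cuts or nonlinear multiplier functions [5, 8, 9], but the general bounds on the work required are exponential. For a model of random packing programs, Dey, Molinaro and Xu [10] obtain a quasi-polynomial bound for branch-and-price by bounding the gap and counting near-optimal points.

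On the primal side, the closest work is that of Christiansen, Dandurand, Eberhard and Oliveira [11]. They analyse a method, FPPH, that combines PH with the feasibility pump [12, 13] by letting the penalty grow while the multipliers settle. They show that, under relatively complete recourse, the infeasible local minima of the penalised problem have vanishing basins. Their analysis still allows infeasible limit points, from which they suggest escaping by a small perturbation. It does not bound the cost of a feasible limit. Randomised escape steps have been analysed for the feasibility pump [14], also with feasibility as the goal.

In this paper we show that a suitably scaled perturbation gives both feasibility and a cost bound. We run ordinary PH in stages. After each stage we add a proximal term, which we call an *anchor*, centred at a Gaussian perturbation of the stage average. The anchor weights double from stage to stage. For bounded problems with relatively complete recourse and exactly solved subproblems, the first-stage integer variables almost surely reach consensus. With high probability, their values are identified after logarithmically many stages.

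The error is governed by two quantities. The first is the Lagrangian duality gap, which is taken in the worst case over objectives, as is customary for integrality gaps. The second is the logarithm of a weighted count of near-optimal assignments. For binary variables, a capped variant needs the gap only for costs near the given ones and does not need relatively complete recourse. We know of no earlier a priori bound of this type for a PH heuristic on problems with a positive duality gap.

A useful comparison is with fixing $q$ binary variables one at a time according to the dual bound. This takes $q$ sequential rounds and may lose the gap in each. The multiplicative counterpart is the loss $g^q$ in the algorithm of Carr, Haddadan and Phillips [15] for relaxations with integrality gap $g$. Anchoring needs only logarithmically many rounds, and its loss adapts to the number of competitive solutions. We also prove, in an oracle model, that a loss nearly linear in $q$ is unavoidable in the worst case. Conditional separations between estimating an optimal value and finding a good solution were given by Feige and Jozeph [16].

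Several of our tools come from elsewhere. The relation between noise and penalty is that of Eldan's stochastic localisation [17], which was turned into a sampling algorithm in [18]. That process is driven by means of Gibbs distributions. PH supplies only an approximate supergradient of an optimal value, and our main technical step is to show that this suffices. The step is related to the isolation lemma [19] and the winner gaps of [20]. Accumulated proximal terms with doubling weights appear in convex optimisation in [21]. The analysis of a single stage is the standard regret calculation [22], and the lower bound uses a form of the random energy model [23].

The paper is organised as follows. Section 2 states the assumptions and the algorithm. Section 3 derives the one property of PH that we need, and Sect. 4 studies the effect of a single anchor. Section 5 combines these into the main result, Theorem 9. Section 6 proves the lower bound, and Sect. 7 concludes.

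## 2 Fundamental concepts and algorithmic framework

We write a first-stage decision as $x=(x_{\mathcal R},x_{\mathcal I})\in\mathbb R^{n-q}\times\mathbb Z^q$, with $q\ge1$. For a finite scenario set $S$, consider

$$\zeta^*=\min_{x\in X}\sum_{s\in S}p_sf_s(x),\qquad f_s(x):=c^\top x+Q_s(x),\qquad Q_s(x):=\min_y\{d_s^\top y\mid(x,y)\in K_s\},\tag{1}$$

where a minimum over the empty set is $+\infty$.

**Assumption 1** The following hold throughout.

1. **Probabilities:** $p_{\min}:=\min_sp_s>0$ and $\sum_sp_s=1$.
2. **Boundedness:** $X$ and the sets $K_s$ are bounded, and each is described by finitely many linear inequalities and integrality constraints. The number $D\ge1$ bounds the Euclidean diameter of $X$.
3. **Feasibility:** $\zeta^*<\infty$.

Both stages may contain continuous and integer variables. The problem has *relatively complete recourse* if every $Q_s$ is finite on $X$.

**Definition 1** The cost of an *assignment* $a\in\mathbb Z^q$ is

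$$F(a):=\min\Big\{\sum_sp_sf_s(x)\ \Big|\ x\in X,\ x_{\mathcal I}=a\Big\}.$$

The set of feasible assignments is $\mathcal A:=\{a\mid F(a)<\infty\}$. For $\Theta>0$, the *weighted count of near-optimal assignments* is

$$Z(\Theta):=\sum_{a\in\mathcal A}e^{-(F(a)-\zeta^*)/\Theta}.$$

We have $1\le Z(\Theta)\le|\mathcal A|\le(D+1)^q$. Moreover, $Z(\Theta)$ exceeds by at most one the number of assignments within $\Theta\ln|\mathcal A|$ of the optimum.

**Remark 1** As in the termination test of [11], we seek consensus in the first-stage integer variables. If the first stage is pure integer, then $F(a)$ is evaluated scenario by scenario. If the recourse is continuous, then $F(a)$ is the value of a linear program. With continuous first-stage variables and integer recourse, attaining $F(a)$ remains a mixed-integer problem, which we do not address.

A *penalty* is a function $\psi(a)=\frac\rho2\|a\|^2+b^\top a+b_0$ with $\rho\ge0$. For multipliers $\lambda=(\lambda_s)_{s\in S}$ put $\|\lambda\|_S^2:=\sum_sp_s\|\lambda_s\|^2$, and let

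$$\Lambda_B:=\Big\{\lambda\ \Big|\ \sum_sp_s\lambda_s=0,\ \|\lambda\|_S\le B\Big\}.$$

The penalised optimal value and its Lagrangian lower bound are

$$v(\psi):=\min_{a\in\mathcal A}\{F(a)+\psi(a)\},\qquad \ell(\psi,\lambda):=\sum_sp_s\min_{x\in X}\{f_s(x)+\psi(x_{\mathcal I})+\lambda_s^\top x\}.$$

**Definition 2** The *uniform duality gap* for $B\ge0$ is

$$\gamma(B):=\sup_\psi\ \min_{\lambda\in\Lambda_B}\{v(\psi)-\ell(\psi,\lambda)\},$$

where the supremum is over all penalties.

The function $\gamma(\cdot)$ is nonnegative, nonincreasing, and independent of $c_{\mathcal I}$.

**Proposition 2** *Suppose that (1) has relatively complete recourse.*

1. *For every $B\ge0$, we have $\gamma(B)\le\sum_sp_s(\sup_XQ_s-\inf_XQ_s)<\infty$.*
2. *If $x_{\mathcal I}$ is binary, then for all sufficiently large $B$, $\gamma(B)$ is the supremum over $c_{\mathcal I}\in\mathbb R^q$ of the ordinary Lagrangian duality gap of (1).*

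**Proof** See Appendix A. □

The gap can be much smaller than the bound in Part 1. For instance, suppose that $X=\{0,1\}^q$ and each $Q_s$ is uniformly within $\delta$ of a submodular function. The convex envelopes of submodular functions add [24], so $\gamma(B)\le2\delta$ for large $B$, however much the scenarios differ.

### 2.1 The anchored iteration

Increasing the penalty does not by itself produce consensus, and the failure need not depend on an exact tie.

**Example 1** Take $X=\{0,1\}$, $c=1$, $f_1(x)=10x$, $f_2(x)=-10x$ and any $p_1\in[0.1,0.9]$. Apply the Penalty Only variant of [11, Algorithm 3]. Scenario $s$ minimises $p_sf_s(x)+\lambda_sx+\frac{\rho_s}4(x-z)^2$, where the frozen multipliers satisfy $|\lambda_s|\le1/8$ and initially $\rho_s=p_s$.

While $(x_1,x_2)=(0,1)$, the method sets $z=\rho_2/(\rho_1+\rho_2)$. It then multiplies $\rho_1$ by $1+0.2z$ and $\rho_2$ by $1+0.2(1-z)$. The two weights grow by the same amount, so $\rho_2-\rho_1=p_2-p_1$ forever. The penalty difference $\frac{\rho_s}2|z-\frac12|$ between the two decisions is therefore at most $0.24$. Since each scenario prefers its own decision by $10p_s\ge1$, neither ever changes it.

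Our method has three parameters: a multiplier radius $B\ge0$, a stage length $M\ge1$ and a noise level $T>0$.

---

**Algorithm 1** Randomly anchored PH

1. Set $\tau\leftarrow2B/(D\sqrt M)$, $\psi_0\leftarrow0$ and $\rho_k\leftarrow2^kT/D^2$ for $k\ge0$.
2. **For** stages $k=0,1,2,\dots$ perform Steps 3–6.
3. Choose $\lambda^0\in\Lambda_B$ and $\bar x^0\in\operatorname{conv}X$.
4. **For** $j=1,\dots,M$ perform the PH iteration
$$\begin{aligned}x_s^j&\in\operatorname*{argmin}_{x\in X}\Big\{f_s(x)+\psi_k(x_{\mathcal I})+(\lambda_s^{j-1})^\top x+\frac\tau2\|x-\bar x^{j-1}\|^2\Big\},\quad s\in S,\\ \bar x^j&\leftarrow\sum_sp_sx_s^j,\qquad\lambda_s^j\leftarrow\lambda_s^{j-1}+\tau(x_s^j-\bar x^j),\quad s\in S.\end{aligned}$$
5. Set $z^k\leftarrow\frac1M\sum_{j=1}^M\bar x^j_{\mathcal I}$.
6. Draw an independent standard Gaussian vector $g^k\in\mathbb R^q$ and set
$$\psi_{k+1}(a):=\psi_k(a)+\frac{\rho_k}2\|a-z^k\|^2-\sqrt{T\rho_k}\,(g^k)^\top(a-z^k).\tag{2}$$

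---

The subproblems are solved exactly. Ties and the choices in Step 3 may follow any measurable rule based on the past. For example, one may keep the last average and scale the last multipliers into $\Lambda_B$.

**Remark 2** Up to a constant, the anchor added in (2) is $\frac{\rho_k}2\|a-z^k-\sqrt{T/\rho_k}\,g^k\|^2$. The anchors merge into one quadratic, so the subproblems have the same form and size as in ordinary PH. The choice $B=0$, $M=1$ gives a penalty method without multipliers.

## 3 Properties of a single stage

Let $\mu_k$ be the probability distribution that gives mass $p_s/M$ to each point $x^j_{s,\mathcal I}$ computed in stage $k$. Its mean is $z^k$. The iterates within a stage need not converge, but $\mu_k$ is always an approximate supergradient of the optimal value $v$.

**Lemma 3** *Let $\eta\ge\gamma(B)+2BD/\sqrt M$. For every stage $k$ and every penalty $\psi$,*

$$v(\psi)\le v(\psi_k)+\int(\psi-\psi_k)\,d\mu_k+\eta.\tag{3}$$

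**Proof** Choose $\lambda\in\Lambda_B$ with $v(\psi)-\gamma(B)\le\ell(\psi,\lambda)$. For each $j$,

$$v(\psi)-\gamma(B)\le\sum_sp_s\big[f_s(x_s^j)+\psi(x^j_{s,\mathcal I})+\lambda_s^\top x_s^j\big].$$

Compare each $x_s^j$ with one first-stage decision that attains $v(\psi_k)$. Since $\sum_sp_s\lambda_s^{j-1}=0$, this gives

$$\sum_sp_s\Big[f_s(x_s^j)+\psi_k(x^j_{s,\mathcal I})+(\lambda_s^{j-1})^\top x_s^j+\frac\tau2\|x_s^j-\bar x^{j-1}\|^2\Big]\le v(\psi_k)+\frac\tau2D^2.$$

If $B=0$, then $\tau$ and all multipliers vanish, and (3) follows by averaging over $j$. If $B>0$, the multiplier update gives

$$\sum_sp_s(\lambda_s-\lambda_s^{j-1})^\top x_s^j=\frac{\|\lambda-\lambda^{j-1}\|_S^2-\|\lambda-\lambda^j\|_S^2}{2\tau}+\frac\tau2\sum_sp_s\|x_s^j-\bar x^j\|^2.$$

The last sum is at most $\sum_sp_s\|x_s^j-\bar x^{j-1}\|^2$, because the mean minimises the mean squared distance. Combining the three displays and averaging over $j$ yields

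$$v(\psi)-v(\psi_k)-\int(\psi-\psi_k)\,d\mu_k\le\gamma(B)+\frac{(2B)^2}{2\tau M}+\frac{\tau D^2}2=\gamma(B)+\frac{2BD}{\sqrt M}.\qquad\square$$

## 4 The theory of Gaussian anchors

Inequality (3) does not place $z^k$ near a minimiser of $F+\psi_k$, because distant assignments may be almost tied. In this section we show that a Gaussian anchor makes such ties rare. We work in rescaled variables.

Let $U\subset\mathbb R^q$ be finite, and let $G:U\to[0,\infty)$ vanish at some $u_0\in U$. Put

$$H_\theta:=\ln\sum_{u\in U}e^{-G(u)/\theta},$$

which is nonnegative and nondecreasing in $\theta>0$. Throughout, $g$ is a standard Gaussian vector.

**Lemma 4** *For $\alpha,\kappa>0$ and $\theta=\alpha^2/\kappa$,*

$$\mathbb E\exp\Big(\frac1\theta\max_{u\in U}\Big\{\alpha g^\top u-\frac\kappa2\|u\|^2-G(u)\Big\}\Big)\le e^{H_\theta}.$$

**Proof** Bound the maximum of the exponentials by their sum, and use $\mathbb Ee^{\alpha g^\top u/\theta}=e^{\kappa\|u\|^2/(2\theta)}$. □

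Define the convex functions

$$\varphi(y):=\max_{u\in U}\{y^\top u-\tfrac12\|u\|^2-G(u)\},\qquad Y(y):=\max_{u\in U}\{y^\top u-\tfrac14\|u\|^2-G(u)\},$$

and let $u(g)$ be a measurable choice of maximiser for $\varphi(g)$.

**Proposition 5** *There is an absolute constant $C_1\ge2$ with the following property. Let $\epsilon>0$, and let $\mu$ be a probability distribution with mean $w$ that depends measurably on $g$ and satisfies*

$$\varphi(g+b)\ge\varphi(g)+b^\top w-\epsilon\quad\text{for all }b\in\mathbb R^q,\tag{4a}$$

$$Y(g)\ge\varphi(g)+\frac14\int\|u\|^2d\mu-\epsilon.\tag{4b}$$

*Let $\theta\ge C_1(1+\epsilon^2)$, $H:=H_\theta$ and $A:=\|u_0\|^2+H+1+\epsilon$. Then*

$$\mathbb E\|u(g)\|^2+\mathbb E\int\|u\|^2d\mu\le28A,\tag{5a}$$

$$\mathbb E\|w-u(g)\|^2\le\frac14\|u_0\|^2+C_1(1+\epsilon^2)(1+H).\tag{5b}$$

**Proof** Write $\delta:=\|w-u(g)\|$. We bound its fourth moment, then its first moment, and then interpolate.

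*Part 1: the fourth moment.* Put $R:=4(Y(g)-\varphi(g)+\epsilon)$. Evaluating the objective of $Y(g)$ at $u(g)$ gives $\|u(g)\|^2\le R$. By (4b), $\|w\|^2\le\int\|u\|^2d\mu\le R$.

Lemma 4 with $\alpha=1$ and $\kappa=1/2$ gives $\mathbb P(Y(g)>2H+2t)\le e^{-t}$ for $t\ge0$. The positive part of $Y(g)$ therefore has $L^2$ norm at most $2H+2\sqrt2$. Also $-\varphi(g)\le\frac12\|u_0\|^2-g^\top u_0$. Hence

$$(\mathbb ER^2)^{1/2}\le4\Big(2H+2\sqrt2+\tfrac12\|u_0\|^2+\|u_0\|+\epsilon\Big)\le14A.$$

This proves (5a). Since $\delta^2\le4R$, it also gives

$$\mathbb E\delta^4\le(56A)^2.\tag{6}$$

*Part 2: the first moment.* Let $g'$ be an independent copy of $g$, and let $t\in(0,1]$. The vector $u(g)$ is a subgradient of $\varphi$ at $g$. Together with (4a), this gives

$$\varphi(g+tg')\ge\varphi(g)+t\max\{g'^\top u(g),\,g'^\top w\}-\epsilon.$$

Given $g$, the maximum has expectation $\delta/\sqrt{2\pi}$. Define the convex function $\chi(\alpha):=\mathbb E\varphi(\alpha g)$. As $g+tg'$ has the distribution of $\sqrt{1+t^2}\,g$, we obtain

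$$\frac t{\sqrt{2\pi}}\,\mathbb E\delta\le\chi\big(\sqrt{1+t^2}\big)-\chi(1)+\epsilon.\tag{7}$$

Let $\alpha\ge2$ satisfy $\alpha^2\le\theta$. Lemma 4 with $\kappa=1$ and Jensen's inequality give $\chi(\alpha)\le\alpha^2H$. Evaluation at $u_0$ gives $\chi(1)\ge-\frac12\|u_0\|^2$. By convexity,

$$\chi\big(\sqrt{1+t^2}\big)-\chi(1)\le\frac{t^2}2\cdot\frac{\alpha^2H+\frac12\|u_0\|^2}{\alpha-1}\le t^2W,\qquad W:=\alpha H+\frac{\|u_0\|^2}\alpha+\epsilon.$$

Taking $t=\sqrt{\epsilon/W}\le1$ in (7) yields

$$(\mathbb E\delta)^2\le8\pi\epsilon W.\tag{8}$$

*Part 3: interpolation.* By Hölder's inequality, (6), (8) and the arithmetic–geometric mean inequality,

$$\mathbb E\delta^2\le(\mathbb E\delta)^{2/3}(\mathbb E\delta^4)^{1/3}\le(8\pi\cdot56^2\,\epsilon WA^2)^{1/3}\le\frac A8+C'\epsilon W,$$

where $C'$ is an absolute constant. Choose $\alpha=2+8C'\epsilon$. The terms in $\|u_0\|^2$ then total at most $\frac14\|u_0\|^2$, and the remaining terms are

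$$\frac{H+1+\epsilon}8+C'\epsilon\alpha H+C'\epsilon^2.$$

For a large enough absolute constant $C_1$, these are at most $C_1(1+\epsilon^2)(1+H)$, and also $\alpha^2\le C_1(1+\epsilon^2)\le\theta$. □

The factor $1/4$ in (5b) leaves room to double the penalty and still contract.

## 5 Analysis of the anchor sequence

### 5.1 On the localisation of the anchors

We first separate the analysis from PH, since we apply it more than once. In this subsection, $F$ is any real function on a nonempty set $\mathcal A\subset\mathbb Z^q$ with $|\mathcal A|\le(D+1)^q$. We put $\zeta^*=\min F$ and define $v$ and $Z$ as before.

**Assumption 6** Anchor sequence assumptions, for given $T,\eta>0$:

1. **Adaptedness:** $\mu_k$ is a probability distribution on a fixed finite subset of $\mathbb Z^q$ and is a measurable function of $g^0,\dots,g^{k-1}$. Its mean is $z^k$.
2. **Anchoring:** $\psi_0=0$, $\rho_k=2^kT/D^2$, and (2) holds. The point $z^0$ lies within distance $D$ of every minimiser of $F$.
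3. **Supergradient property:** (3) holds for every $k$ and every penalty $\psi$.

Fix $\beta\in(0,1)$. For a large absolute constant $C\ge2C_1$, chosen below, define

$$k_*:=\Big\lceil C\ln\frac{2qD(1+\eta/T)}\beta\Big\rceil,\qquad\Theta:=Ck_*\Big(T+\frac{\eta^2}T\Big).\tag{9}$$

In particular, $\Theta\ge\max\{2T,\,T+\eta\}$.

Let $F_k:=F+\psi_k$ and $V_k:=v(\psi_k)$. Let $a^k$ be the lexicographically first minimiser of $F_k$ on $\mathcal A$. The algorithm never computes $a^k$. We follow the quantities

$$e_k:=\rho_k\|a^k-z^k\|^2,\qquad H^k:=\ln\sum_{a\in\mathcal A}e^{-(F_k(a)-V_k)/\Theta},\qquad P_k:=e_k+\Theta(1+H^k).$$

We write $\mathbb E_k$ for expectation conditional on $g^0,\dots,g^{k-1}$.

**Lemma 7** *Under Assumption 6, for every $k\ge0$,*

$$\mathbb E_kP_{k+1}\le(1+1/k_*)P_k,\tag{10a}$$

$$\mathbb E_k[V_{k+1}+e_{k+1}]\le V_k+e_k+P_k/k_*,\tag{10b}$$

$$\mathbb E_k\Big[\|a^{k+1}-z^k\|^2+\int\|a-z^k\|^2d\mu_{k+1}\Big]\le28P_k/\rho_k.\tag{10c}$$

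**Proof** Condition on the past and make the identifications

$$u=\sqrt{\rho_k/T}\,(a-z^k),\quad G(u)=\frac{F_k(a)-V_k}T,\quad g=g^k,\quad\epsilon=\frac\eta T,\quad\theta=\frac\Theta T.$$

By (2), $F_{k+1}(a)=V_k+T\big(G(u)+\frac12\|u\|^2-g^\top u\big)$, so $V_{k+1}=V_k-T\varphi(g)$. Let $u_0$, $u(g)$ and $\mu$ be the images of $a^k$, $a^{k+1}$ and $\mu_{k+1}$.

Apply (3) at stage $k+1$. The penalty $\psi_{k+1}-Tb^\top u$ gives (4a). The function $\psi_{k+1}-\frac T4\|u\|^2$ is also a penalty, and it gives (4b). Thus Proposition 5 applies, with

$$H=H^k,\qquad T\|u_0\|^2=e_k,\qquad 2T\|w-u(g)\|^2=e_{k+1}.$$

Since $TA\le P_k$, inequality (5a) gives (10c). Inequality (5b) gives

$$\mathbb E_ke_{k+1}\le\frac{e_k}2+\frac\Theta{k_*}(1+H^k).\tag{11}$$

Next, $\mathbb E_kV_{k+1}\le\mathbb E_kF_{k+1}(a^k)=V_k+e_k/2$. Adding (11) proves (10b).

Finally, for each $a$ and each $t\ge T$,

$$\mathbb E_k\exp\Big(-\frac{\psi_{k+1}(a)-\psi_k(a)}t\Big)=\exp\Big(-\frac{T\|u\|^2}{2t}\Big(1-\frac Tt\Big)\Big)\le1.\tag{12}$$

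We have $\Theta H^{k+1}=V_{k+1}+\Theta\ln\sum_ae^{-F_{k+1}(a)/\Theta}$. Jensen's inequality and (12) with $t=\Theta$ therefore give $\Theta\,\mathbb E_kH^{k+1}\le\Theta H^k+e_k/2$. Adding (11) proves (10a). □

Put $\omega:=P_0/\rho_0$, which is deterministic. We take $C$ large enough that $k_*\ge3$. Then (10a) gives

$$\mathbb EP_k/\rho_k\le(2/3)^k\omega\qquad\text{for all }k\ge0.\tag{13}$$

**Proposition 8** *Let Assumption 6 hold, and let the absolute constant $C$ be sufficiently large. Then:*

1. *Almost surely there is $\hat a\in\mathcal A$ such that $a^k=\hat a$ and $\|z^k-\hat a\|<1/2$ for all large $k$. With probability at least $1-\beta/2$, this holds for all $k\ge k_*$.*
2. *$\mathbb E[F(a^{k_*})-\zeta^*]\le7\Theta\,(2+\ln Z(\Theta))$.*

**Proof** Write $Z=Z(\Theta)$. Since $e_0\le T$ and $H^0=\ln Z$,

$$P_0\le\Theta(2+\ln Z).\tag{14}$$

Part 1: Let $\mathcal B_k$ be the event that $\|a^k-z^k\|\ge1/2$ or $\|a^{k+1}-z^k\|\ge1/2$. Outside $\mathcal B_k$, the integer vectors $a^k$ and $a^{k+1}$ are at distance less than one, so they are equal. Markov's inequality, $e_k\le P_k$, (10c) and (13) give

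$$\mathbb P(\mathcal B_k)\le116\,(2/3)^k\omega.$$

The first claim follows from the Borel–Cantelli lemma.

For the second, let $J\ge2$ be the argument of the logarithm in (9). By (14) and $\ln Z\le qD$, we have $\omega\le\beta Ck_*J^3$. Moreover, $C\le2k_*$ and $J\le e^{k_*/C}$. For sufficiently large $C$, it follows that

$$\sum_{k\ge k_*}\mathbb P(\mathcal B_k)\le348\,(2/3)^{k_*}\omega\le696\,\beta\,k_*^2\,(2/3)^{k_*}e^{3k_*/C}\le\beta/2.\tag{15}$$

Part 2: Summing (10b) and using (10a),

$$\mathbb EV_{k_*}\le\zeta^*+e_0+\frac{P_0}{k_*}\sum_{k<k_*}(1+1/k_*)^k\le\zeta^*+3P_0.$$

It remains to remove the anchors from this value. Let $\nu(a):=e^{-(F(a)-\zeta^*)/\Theta}/Z$ and $\Xi:=\sum_a\nu(a)e^{-\psi_{k_*}(a)/T}$. By (12) with $t=T$, we have $\mathbb E\Xi=1$, so $\mathbb E\ln\Xi\le0$. Keeping only the term $a=a^{k_*}$ in $\Xi$ gives

$$-\psi_{k_*}(a^{k_*})\le T\ln\Xi+T\ln Z+\frac T\Theta\big(F(a^{k_*})-\zeta^*\big).$$

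Now $F(a^{k_*})=V_{k_*}-\psi_{k_*}(a^{k_*})$ and $T/\Theta\le1/2$. Hence

$$\mathbb E[F(a^{k_*})-\zeta^*]\le6P_0+2T\ln Z,$$

and (14) completes the proof. □

### 5.2 Application to the algorithm

We can now state the main result.

**Theorem 9** *Let (1) satisfy Assumption 1, and suppose that $\gamma(B)<\infty$, as is the case under relatively complete recourse. Run Algorithm 1 with any $M\ge1$ and $T>0$. Almost surely there is a feasible assignment $\hat a$ such that, from some stage onwards, every scenario solution has $x_{\mathcal I}=\hat a$.*

*Moreover, let $\beta\in(0,1)$, let $\eta>0$ satisfy $\eta\ge\gamma(B)+2BD/\sqrt M$, and define $k_*$ and $\Theta$ by (9). There is an event $\mathcal E$ of probability at least $1-\beta$ such that:*

1. *On $\mathcal E$, rounding $z^k$ to the nearest integer vector gives $\hat a$ for every $k\ge k_*$.*
2. *On $\mathcal E$, every scenario solution has $x_{\mathcal I}=\hat a$ in every stage $k>k_*+\lceil3\ln(M/p_{\min})\rceil$.*
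3. *The error satisfies*
$$\mathbb E\big[(F(\hat a)-\zeta^*)\mathbf 1_{\mathcal E}\big]\le7\Theta\,(2+\ln Z(\Theta)).\tag{16}$$

**Proof** Assumption 6 holds by Lemma 3, so Proposition 8 provides $\hat a$.

Let $\mathcal B_k'$ be the event that some atom of $\mu_{k+1}$ is at distance at least $1/2$ from $z^k$. Every atom has mass at least $p_{\min}/M$. Thus (10c) and (13) give

$$\mathbb P(\mathcal B_k')\le112\,(M/p_{\min})\,(2/3)^k\omega.$$

If $\|z^k-\hat a\|<1/2$ and $\mathcal B_k'$ does not occur, then $\mu_{k+1}$ is concentrated at $\hat a$. The almost sure claim follows from the Borel–Cantelli lemma.

Put $k':=k_*+\lceil3\ln(M/p_{\min})\rceil$. Since $(2/3)^3<1/e$, the estimate (15) gives $\sum_{k\ge k'}\mathbb P(\mathcal B_k')\le\beta/2$. Let $\mathcal E$ be the event that no $\mathcal B_k$ with $k\ge k_*$ and no $\mathcal B_k'$ with $k\ge k'$ occurs. Parts 1 and 2 hold on $\mathcal E$. Part 3 follows from Proposition 8, because $\hat a=a^{k_*}$ on $\mathcal E$ and $F\ge\zeta^*$. □

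**Corollary 10** *Suppose that $\gamma(B)\le\gamma$ for some $\gamma>0$. Choose*

$$T=\gamma,\qquad M=\max\{1,\lceil4B^2D^2/\gamma^2\rceil\},\qquad\eta=2\gamma.$$

*Then $k_*=O(\ln(2qD/\beta))$ and $\Theta=O(\gamma\ln(2qD/\beta))$. On $\mathcal E$, the assignment $\hat a$ is obtained after $(k_*+1)M$ PH iterations. If $x_{\mathcal I}$ is binary, the following also hold.*

1. *The left-hand side of (16) is at most $7\Theta(2+q\ln2)$.*
2. *If the entries of $c_{\mathcal I}$ are independent random variables with densities bounded by $\phi$, then its average over $c_{\mathcal I}$ is at most $14\Theta+12q\phi\Theta^2$.*

**Proof** Only Part 2 needs an argument. See Appendix A. □

For given $B$, $D$ and $\gamma$, this iteration count does not depend on the number of scenarios. By Part 2, the error is within a logarithmic factor of the gap bound itself whenever $q\phi\Theta\le1$.

Definition 2 includes costs far from the given ones. When $x_{\mathcal I}$ is binary, they can be excluded. On $\{0,1\}^q$, every penalty equals $b^\top a+b_0$ for some slope $b$. For $r>0$, let $\gamma_r(B)$ be the supremum in Definition 2 restricted to slopes with $\|b\|_\infty\le r$. It is finite even without relatively complete recourse.

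The *capped* version of Algorithm 1 makes two changes in stage $k$, where $b$ denotes the slope of $\psi_k$:

- Step 4 uses $\bar b^\top x_{\mathcal I}$ in place of $\psi_k(x_{\mathcal I})$, where $\bar b$ is the projection of $b$ onto $[-r,r]^q$.
- Step 5 overwrites $z_i^k$ by $0$ if $b_i>r$, and by $1$ if $b_i<-r$.

**Corollary 11** *Let Assumption 1 hold, with $x_{\mathcal I}$ binary. Let $\eta>0$ satisfy $\eta\ge\gamma_r(B)+2BD/\sqrt M$, define $k_*$ and $\Theta$ by (9), and put $\Delta:=7\Theta(3+\ln Z(\Theta))$. Suppose that $r\ge\Theta\ln q$. Then there is an event $\mathcal E$ of probability at least $1-\beta-\Delta/r$ on which the rounding $\hat a$ of $z^{k_*}$ in the capped algorithm is feasible, and*

$$\mathbb E\big[(F(\hat a)-\zeta^*)\mathbf 1_{\mathcal E}\big]\le\Delta.$$

**Proof** See Appendix A. □

**Remark 3** Proposition 8 also applies to a feasibility pump. Consider a bounded, feasible mixed-binary program whose linear relaxation has additive gap at most $\eta$ for all costs of its $q$ binary variables. Let $z^k$ be the binary part of an optimal relaxed solution after $b^k$ is added to these costs, where $b^0=0$ and

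$$b^{k+1}=b^k+\rho_k(\tfrac12\mathbf 1-z^k)-\sqrt{T\rho_k}\,g^k.$$

The product distribution on $\{0,1\}^q$ with mean $z^k$ satisfies (3), because $z^k$ is a supergradient of the relaxed optimal value. With $D=\sqrt q$ and $T=\eta$, the conclusions of Proposition 8 are reached after $O(\ln(2q/\beta))$ linear programs.

## 6 Limits of scenario decomposition

We now show that the factor multiplying the gap in Corollary 10 is needed by every method that knows the scenarios only through subproblems of the following kind.

**Definition 3** A *scenario call* specifies a scenario $s$, an arbitrary function $\xi_{\mathcal I}$ and a closed convex function $\xi_{\mathcal R}$, both with values in $\mathbb R\cup\{+\infty\}$. It returns the optimal value and the set of minimisers of

$$\min_{x\in X}\{f_s(x)+\xi_{\mathcal I}(x_{\mathcal I})+\xi_{\mathcal R}(x_{\mathcal R})\},$$

or it reports infeasibility.

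This covers multipliers, weighted proximal terms, branching on first-stage variables, variable fixing and no-good cuts. It does not cover methods that merge scenarios, inspect the recourse constraints, or add nonconvex terms in the continuous variables.

**Theorem 12** *Let $q\ge2$, $N\ge1$ and $\gamma>0$, and put $t:=\gamma/\ln(300Nq^2)$. There is a probability distribution over pairs of recourse functions on $X=[0,1]^q\times\{0,1\}^q$ with the following properties, where $p_1=p_2=1/2$ and $c_{\mathcal R}=0$.*

1. *Every instance satisfies Assumption 1, has continuous and relatively complete recourse, and has $\gamma(B)\le\gamma$ for $B=2\sqrt q\,\gamma$.*
2. *Fix any $c_{\mathcal I}=(c_1,\dots,c_q)$ and any randomised algorithm that accesses the recourse functions through at most $N$ scenario calls. With probability at least $4/5$, its output $\hat a\in\{0,1\}^q$ satisfies*
$$F(\hat a)-\zeta^*\ge t\sum_{i=1}^q\ln\big(1+e^{-|c_i|/t}\big)-2\gamma.\tag{17}$$

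**Proof** By scaling, assume that $t=1$, so that $\gamma=\ln(300Nq^2)$. Write $x=(u,a)$. Let $\mathcal H(u)$ be the sum of the binary entropies of the coordinates of $u\in[0,1]^q$, with natural logarithms. For every affine function $l$, maximising coordinate by coordinate gives

$$\max_{u\in[0,1]^q}\{l(u)+\mathcal H(u)\}=\ln\sum_{a\in\{0,1\}^q}e^{l(a)}.\tag{18}$$

Similarly, if $\bar b$ is the projection of $b$ onto $[-r,r]^q$ and $a'\in\{0,1\}^q$, then

$$\min_{a\in\{0,1\}^q}\{b^\top a+r\|a-a'\|_1\}=\bar b^\top a'+\min_{a\in\{0,1\}^q}(b-\bar b)^\top a.\tag{19}$$

*The instances.* Choose a maximum $\Psi_0$ of finitely many affine functions such that $-\mathcal H-1\le\Psi_0\le-\mathcal H$ on $[0,1]^q$. For $a\in\{0,1\}^q$, let $U_a$ be independent and uniform on $(0,1)$, and put $h(a):=\ln(20NU_a)$.

Let $\Psi$ be the largest convex function on $[0,1]^q$ with $\Psi\le\Psi_0$ and $\Psi(a)\le h(a)$ at every vertex $a$. It is polyhedral, and

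$$\Psi(u)=\min\Big\{\alpha_0\Psi_0(u')+\sum_a\alpha_ah(a)\Big\},\tag{20}$$

where the minimum is over convex combinations $u=\alpha_0u'+\sum_a\alpha_aa$ with $u'\in[0,1]^q$. With $L:=\ln q$, set

$$Q_1(u,a):=2L\|a-u\|_1,\qquad Q_2(u,a):=2\Psi(u).$$

Both are optimal values of linear programs with bounded feasible sets, and both are finite on $X$. We have

$$F(a)=c_{\mathcal I}^\top a+\min_u\{\Psi(u)+L\|a-u\|_1\}.$$

*Every cost vector has a good vertex.* Let $m:=2q^2$. For a fixed product distribution $\pi'$ on $\{0,1\}^q$, the probability that $U_a>m\pi'(a)$ for all $a$ is at most $e^{-m}$. There are $(2q+1)^q\le e^{q^2}$ product distributions whose marginals are multiples of $1/(2q)$. Let $\mathcal G$ be the event that each of them has a vertex with $U_a\le m\pi'(a)$. Then $\mathbb P(\mathcal G)\ge1-e^{-q^2}\ge0.98$.

Given any product distribution $\pi$, round each marginal to this grid towards the nearer of $0$ and $1$. The result satisfies $\pi'\le(1+1/q)^q\pi\le e\pi$. Apply this to $\pi(a)=e^{-b^\top a}/\Sigma_b$, where $\Sigma_b:=\sum_ae^{-b^\top a}$. On $\mathcal G$ we obtain, for all $b$,

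$$\min_a\{h(a)+b^\top a\}\le\ln(20Nem)-\ln\Sigma_b\le\gamma-1-\ln\Sigma_b.\tag{21}$$

By (18), $\min_u\{\Psi_0(u)+b^\top u\}\ge-1-\ln\Sigma_b$. Together with (20) and (21), this gives

$$\min_a\{h(a)+b^\top a\}\le\min_u\{\Psi(u)+b^\top u\}+\gamma\qquad\text{for all }b.\tag{22}$$

The distribution in the theorem is that of $(Q_1,Q_2)$ conditional on $\mathcal G$.

*Part 1.* Given a penalty $\psi$, discard its constant term, and let $b$ be the sum of its slope and $c_{\mathcal I}$. Let $\bar b$ be the projection of $b$ onto $[-L,L]^q$, and put $\kappa:=\min_a(b-\bar b)^\top a$. Take $\lambda_1=(-2\bar b,\bar b)=-\lambda_2$. Then $\|\lambda\|_S\le\sqrt{5q}\,L\le2\sqrt q\,\gamma$. The two scenario objectives become

$$2L\|a-u\|_1+2\bar b^\top(a-u)+(b-\bar b)^\top a\quad\text{and}\quad2\Psi(u)+2\bar b^\top u+(b-\bar b)^\top a.$$

The first is at least $\kappa$. Hence $\ell(\psi,\lambda)\ge\kappa+\min_u\{\Psi(u)+\bar b^\top u\}$.

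On the other hand, restricting $u$ to vertices and using (19) gives $v(\psi)\le\kappa+\min_a\{h(a)+\bar b^\top a\}$. By (22), the gap is at most $\gamma$.

*Part 2.* We first work without conditioning on $\mathcal G$. The *reference instance* has $\Psi_0$ in place of $\Psi$. Calls to scenario 1 cannot distinguish the two instances. A feasible call to scenario 2 separates into a problem in $a$ that does not involve $\Psi$ and the minimisation of $\Psi+\xi$ over $[0,1]^q$, where $\xi=\xi_{\mathcal R}/2$.

Fix such a call, and let $u^\circ$ minimise $\Psi_0+\xi$ over $[0,1]^q$. Since $\Psi_0$ is finite on $\mathbb R^q$, the subdifferential sum rule provides an affine function $l\le\Psi_0$ such that $l(u^\circ)=\Psi_0(u^\circ)$ and $u^\circ$ minimises $l+\xi$ over $[0,1]^q$. As $l\le-\mathcal H$ on the cube, (18) gives $\sum_ae^{l(a)}\le1$. Consequently,

$$\mathbb P\big(h(a)\le l(a)\text{ for some }a\big)\le\sum_a\frac{e^{l(a)}}{20N}\le\frac1{20N}.$$

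Outside this event, $l\le\Psi\le\Psi_0$. The functions $l+\xi$, $\Psi+\xi$ and $\Psi_0+\xi$ then have the same minimum, and every minimiser of $\Psi_0+\xi$ minimises $\Psi+\xi$. Conversely, a minimiser $u$ of $\Psi+\xi$ satisfies $\Psi(u)=l(u)$. This forces every $\alpha_a$ in (20) to vanish, so $\Psi(u)=\Psi_0(u)$. The call therefore has the same answer in both instances.

Now fix the internal randomness of the algorithm and run it on the reference instance. This determines at most $N$ calls and an output $\hat a$. Append one more call, with $\xi(u)=L\|\hat a-u\|_1$. With probability at least $1-(N+1)/(20N)\ge0.9$, all these calls have the same answers in the random instance. In that case the algorithm again outputs $\hat a$, and (18) gives

$$F(\hat a)-c_{\mathcal I}^\top\hat a=\min_u\{\Psi_0(u)+L\|\hat a-u\|_1\}\ge-1-q\ln(1+e^{-L})\ge-2.$$

Conditional on $\mathcal G$, this happens with probability at least $0.88$. On $\mathcal G$, (21) gives $\zeta^*\le\gamma-1-\ln\Sigma_{c_{\mathcal I}}$. Since

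$$\ln\Sigma_{c_{\mathcal I}}+\min_ac_{\mathcal I}^\top a=\sum_i\ln\big(1+e^{-|c_i|}\big)$$

and $\gamma\ge1$, inequality (17) follows. □

**Corollary 13** *In the setting of Theorem 12, the following hold.*

1. *If $c_{\mathcal I}=0$, the error is at least $q\gamma/\log_2(300Nq^2)-2\gamma$ with probability at least $4/5$.*
2. *If the $c_i$ are independent and uniform on $[-1/(2\phi),1/(2\phi)]$, with $\phi\gamma\le1/2$, the expected error is at least $0.4\,q\phi\gamma^2/\ln^2(300Nq^2)-2\gamma$.*

**Proof** Part 1 is (17). For Part 2, we have $|c_i|\le t$ with probability $2\phi t$, and the $i$th logarithm in (17) then exceeds $0.3$. The error is nonnegative, so its expectation is at least $\frac45(0.6\,q\phi t^2-2\gamma)$. □

On these instances, Corollary 10 uses $O(q^2\log q)$ scenario calls for fixed $\beta$. The leading terms of its two bounds are therefore optimal up to logarithmic factors among all methods that make polynomially many calls. The recourse programs in the construction may be exponentially large, so this is a bound on information and not a complexity-theoretic hardness result.

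## 7 Conclusions

Randomly perturbed anchors turn PH into a method with an a priori guarantee. For bounded two-stage problems with relatively complete recourse, the first-stage integer variables reach consensus almost surely, and logarithmically many penalty increases identify their values with high probability. The error is controlled by the uniform duality gap and by the number of competitive assignments. In the scenario call model, the resulting worst-case and smoothed bounds for binary variables have essentially the best possible leading terms.

These results do not assert that unmodified PH converges. Our absolute constants are large, and the bounds are informative only when the gap is small compared with the cost differences between assignments. We have not tested the method computationally. It remains open whether the logarithmic factor in $\Theta$ can be removed, and whether continuous first-stage variables can be treated similarly in the presence of integer recourse.

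## Appendix A: Proofs of selected results

### A.1 Proof of Proposition 2

Part 1: Let $x_s$ attain the scenario minima in $\ell(\psi,0)$. Choose $s'$ to minimise $c^\top x_{s'}+\psi(x_{s',\mathcal I})$. By relatively complete recourse, $x_{s'}$ is feasible in every scenario, so

$$v(\psi)\le\ell(\psi,0)+\sum_sp_s\big(Q_s(x_{s'})-Q_s(x_s)\big).$$

Each $Q_s$ is bounded on $X$, because $K_s$ is bounded.

Part 2: On binary vectors, a penalty only adds a constant and changes $c$ to some $c'$ with $c'_{\mathcal R}=c_{\mathcal R}$. It suffices to bound the norm of an optimal multiplier independently of $c'$.

The convex hull of a bounded mixed-integer set is a polytope. Hence the convex envelope of $Q_s|_X$ is polyhedral, with domain $\operatorname{conv}X$. It agrees there with a maximum $\tilde Q_s$ of finitely many affine functions, with Lipschitz constant $L_s$, say.

Let $\bar x$ minimise $c'^\top x+\sum_sp_s\tilde Q_s(x)$ over $\operatorname{conv}X$. There are $\sigma_s\in\partial\tilde Q_s(\bar x)$ such that $-(c'+\bar\sigma)$ is normal to $\operatorname{conv}X$ at $\bar x$, where $\bar\sigma:=\sum_sp_s\sigma_s$. Put $\lambda_s:=\bar\sigma-\sigma_s$. Then $\bar x$ minimises $(c'+\lambda_s)^\top x+\tilde Q_s(x)$ over $\operatorname{conv}X$ for every $s$. The Lagrangian bound at $\lambda$ thus equals the convexified optimal value, which no Lagrangian bound exceeds. So $\lambda$ is optimal, and $\|\lambda\|_S^2\le\sum_sp_sL_s^2$. □

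### A.2 Proof of Corollary 10, Part 2

For $t>0$, let $\nu_t(a):=e^{-(F(a)-\zeta^*)/t}/Z(t)$. The derivative of $t\ln Z(t)$ is the entropy of $\nu_t$, and $t\ln Z(t)\to0$ as $t\downarrow0$. This entropy is at most $\sum_i\mathsf h(\nu_t(a_i=1))$, where $\mathsf h$ is the binary entropy.

Fix all costs except the cost $c_i$ of $a_i$. Then $\nu_t(a_i=1)$ is identically $0$, identically $1$, or of the form $1/(1+e^{(c_i-\kappa)/t})$ with $\kappa$ independent of $c_i$. Therefore

$$\mathbb E\,\mathsf h(\nu_t(a_i=1))\le\phi t\int_{-\infty}^\infty\mathsf h\Big(\frac1{1+e^y}\Big)dy=\phi t\int_0^1\frac{\mathsf h(p)}{p(1-p)}\,dp=\frac{\pi^2}3\phi t.$$

Summing over $i$ and integrating over $t\in(0,\Theta)$ gives $\mathbb E\ln Z(\Theta)\le\frac{\pi^2}6q\phi\Theta$. Since $\gamma(B)$ does not depend on $c_{\mathcal I}$, we may average (16) over $c_{\mathcal I}$. □

### A.3 Proof of Corollary 11

For $a,a'\in\{0,1\}^q$ and a penalty $\psi$, define

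$$F^r(a):=\min_{a'\in\mathcal A}\{F(a')+r\|a-a'\|_1\},\qquad\psi^r(a'):=\min_{a\in\{0,1\}^q}\{\psi(a)+r\|a-a'\|_1\}.$$

The functions $F^r$ and $F$ have the same minimum and the same minimisers. Also $\min_a\{F^r(a)+\psi(a)\}=v(\psi^r)$. By (19), $\psi^r$ is affine, and its slope is the projection of the slope of $\psi$ onto $[-r,r]^q$. Up to a constant, stage $k$ therefore uses the penalty $\psi_k^r$.

The proof of Lemma 3 uses the gap only at the test penalty. It gives

$$v(\psi^r)\le v(\psi_k^r)+\int(\psi^r-\psi_k^r)\,d\mu_k+\eta.$$

Let $\sigma(a')$ be $a'$ with coordinates overwritten as in the capped Step 5. This point attains the minimum defining $\psi_k^r(a')$, so

$$(\psi^r-\psi_k^r)(a')\le(\psi-\psi_k)(\sigma(a')).$$

The image of $\mu_k$ under $\sigma$ has mean $z^k$. These images therefore satisfy Assumption 6 for the function $F^r$ on $\{0,1\}^q$.

The weighted count for $F^r$ is at most $Z(\Theta)(1+e^{-r/\Theta})^q\le eZ(\Theta)$. Proposition 8 thus gives $\mathbb E[F^r(a^{k_*})-\zeta^*]\le\Delta$, and $\hat a=a^{k_*}$ with probability at least $1-\beta$. Let $\mathcal E$ be the event that $\hat a=a^{k_*}$ and $F^r(\hat a)<\zeta^*+r$. Markov's inequality gives $\mathbb P(\mathcal E)\ge1-\beta-\Delta/r$. On $\mathcal E$, the minimum defining $F^r(\hat a)$ can only be attained at $a'=\hat a$. Hence $\hat a\in\mathcal A$ and $F(\hat a)=F^r(\hat a)$. □
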